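# Exact Causal Behavior Discovery from Short Sequences of Arbitrarily Heterogeneous Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal sequential recommenders learn a graph on items from many short user histories. Wang et al. showed that, under faithfulness, a penalized likelihood finds this graph up to Markov equivalence. Their analysis treats all users as following one mechanism. We let every user have an arbitrary, unobserved, positive and time-homogeneous mechanism that depends on the last $L$ baskets, and we leave the distribution of these mechanisms unrestricted. We prove that $4L+4$ baskets per user determine an acyclic causal graph exactly, together with all its lags. This holds for any number of items and without faithfulness. The length is optimal up to four baskets, since $4L-1$ do not suffice. Cycles can be allowed when $L=1$. When $L\ge2$ and cycles are allowed, no length independent of the number of items suffices. Finally, for acyclic graphs of bounded degree on $n$ items with mean squared edge effects at least $\kappa$, the optimal number of users is of order $\kappa^{-2}\log n$.

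## I. Introduction

One purchase often prompts another, as when a tent leads to a sleeping bag. The Causer model of Wang et al. [1] learns such relations as a directed acyclic graph (DAG) on items. Its main theorem assumes sufficient model capacity, faithfulness and positivity. It concludes that the maximizer of a penalized likelihood is Markov equivalent to the true graph.

The user does not appear in the score analyzed in that proof, and this matters. Take two items with no causal link. Suppose half of the users buy each of them independently with probability $0.9$ at every step, and the other half with probability $0.1$. In the pooled data, the second item is bought with probability $0.82$ after the first item, and with probability $0.18$ otherwise. A pooled likelihood therefore adds an edge whenever the penalty is small. Fitting each user separately does not help, because a short history cannot determine a user's parameters.

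For a single mechanism, it is classical that time order identifies the graph exactly [3], [4]. For hidden user differences, the guarantees we know require finitely many user types [7]–[9], a parametric form [12], [13], or independence between the mechanisms of different variables [10]. This raises the question: *can short sequences reveal the causal graph when users differ in an arbitrary way?*

There are three obstacles. (1) The distribution of users is infinite-dimensional and cannot itself be identified. (2) An effect may be positive for some users and negative for others, so that it vanishes on average. (3) Changing one interaction also changes the probabilities of later ones, along edges that are not yet known.

For (1), we compare sequences that differ by a swap of two entries. For (2), we place the same swap twice in one sequence, which produces a square for each user. For (3), we examine the largest lag at which an item acts, and remove sinks one at a time. Our contributions are the following.

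- Sequences of length $4L+4$ identify the exact graph under arbitrary user heterogeneity, and this graph is the unique maximizer of a penalized likelihood (Theorem 1).
- The length cannot be reduced to $4L-1$. Acyclicity can be dropped, at a length independent of the number of items, exactly when $L=1$ (Theorems 1 and 2).
- For bounded degree, a polynomial-time algorithm uses a number of users that is optimal in the number of items and in the edge strength (Theorem 3).

Section II fixes the setting. Section III gives the method and the proofs. Section IV discusses earlier work, and Section V concludes.

## II. Preliminaries

### A. Sequential Recommendation

Let $V$ be a set of $n$ items, and write $[L]=\{1,\dots,L\}$. A user produces baskets $X_1,\dots,X_T\in\{0,1\}^V$. The *window* $W_t$ consists of the $L$ baskets before time $t$. Its entry $(i,k)\in V\times[L]$ is $X_{t-k,i}$.

A *user* is a pair $u=(\pi,\theta)$. Here $\pi$ is a strictly positive law for the first $L$ baskets. The *mechanism* $\theta$ assigns to each item $b$ an arbitrary function $\theta_b$ from windows to $(0,1)$. Put $\theta_b(1\mid x)=\theta_b(x)$ and $\theta_b(0\mid x)=1-\theta_b(x)$. As in [1], items are conditionally independent given the user and the history:

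$$
P_u(X_{1:T})=\pi(X_{1:L})\prod_{t=L+1}^{T}\prod_{b\in V}\theta_b(X_{t,b}\mid W_t). \tag{1}
$$

A *population* is any Borel probability measure $\mu$ on users. In particular, $\pi$ and the functions $\theta_b$ may be dependent in any way. Only the law $p_\mu=\mathbb E_{u\sim\mu}P_u$ is observable.

### B. Causal Discovery

**Definition 1.** The pair $(i,k)$ is a *lagged parent* of $b$, written $(i,k)\in\mathrm{Pa}_\mu(b)$, if

$$
\max_{x,x'}\ \mathbb E_\mu\big(\theta_b(x)-\theta_b(x')\big)^2>0,
$$

where $x,x'$ range over windows that differ only in entry $(i,k)$. This maximum is the *strength* of the lagged edge. The causal graph $G(\mu)$ contains $i\to b$ if $(i,k)\in\mathrm{Pa}_\mu(b)$ for some $k$.

Thus an edge is present when it affects a positive fraction of users. For almost every user, $\theta_b$ depends only on the entries in $\mathrm{Pa}_\mu(b)$, and we discard the exceptional null set. A self-loop counts as a cycle and makes an item its own child.

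A set $A\subseteq V$ is *ancestral* if no edge enters it from outside. The baskets restricted to such a set again satisfy (1), with $A$ in place of $V$ and the corresponding marginal of $\pi$.

We write $\mu^*,p^*,G^*,\mathrm{Pa}^*$ for the true objects and $|G|$ for the number of edges of $G$. Logarithms are natural.

## III. The Swap Method

### A. Swap Statistics

Put $K=2L+2$. A *probe at $b$* is a tuple $q=(M,b,\ell,B)$, where $b\in M\subseteq V$, $0\le\ell\le L$, and $B\in\{0,1\}^{K\times M}$ is a block of $K$ baskets on $M$. The probe marks the two times

$$
s=L+1,\qquad s'=K-\ell>s.
$$

Let $B^+$ and $B^-$ be obtained from $B$ by setting $(B_{s,b},B_{s',b})$ to $(1,0)$ and to $(0,1)$, respectively. Write $p[BB']$ for the probability that the first $2K=4L+4$ baskets, restricted to $M$, read $B$ followed by $B'$. The *swap statistic* is

$$
\Phi_q(p)=p[B^+B^+]-p[B^+B^-]-p[B^-B^+]+p[B^-B^-]. \tag{2}
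$$

It is the expectation of a function of one sequence with values in $\{-1,0,1\}$.

For a candidate parent set $C\subseteq(V\setminus\{b\})\times[L]$, let $I(C)$ be the set of items occurring in $C$. The probe is *$C$-balanced* if $I(C)\subseteq M$ and $B_{s-k,i}=B_{s'-k,i}$ for all $(i,k)\in C$.

### B. Model Optimization

Let $\mathcal F$ be any class of populations that contains $\mu^*$, for instance the class of all populations. We use the score of [1], with the user integrated out:

$$
S(G)=\sup_{\nu\in\mathcal F:\ G(\nu)\subseteq G}\mathbb E_{p^*}\log p_\nu(X_{1:T})-\lambda|G|. \tag{3}
$$

For finite samples we use the statistics (2) directly.

**Algorithm 1.** The inputs are $N$ sequences, a degree bound $d$ and a threshold $\tau$. Put $m=d^2+d+1$.

1. Compute the empirical value $\widehat\Phi_q$ for every probe with $|M|\le m$. Set $A=V$.
2. Consider the pairs $(b,C)$ with $b\in A$, $C\subseteq(A\setminus\{b\})\times[L]$ and $|I(C)|\le d$. Accept a pair if $|\widehat\Phi_q|<\tau$ for every $C$-balanced probe at $b$ with $M\subseteq A$ and $|M|\le m$.
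3. Choose an accepted pair with the smallest $|C|$, and fail if there is none. Output $C$ as the lagged parents of $b$, and delete $b$ from $A$.
4. Return to step 2 until $A$ is empty.

For fixed $d$ and $L$, the running time is polynomial in $n$ and $N$.

### C. Identifiability Analysis

Let $\gamma$ be the smallest nonzero value of $|\Phi_q(p^*)|$ over the finitely many probes. Put $\gamma=1$ if all these values are zero.

**Theorem 1.** *Let $T\ge4L+4$. Suppose that (a) $G^*$ is acyclic, or (b) $L=1$.*

*(i) Every population $\nu$ with $p_\nu=p^*$ satisfies $\mathrm{Pa}_\nu(b)=\mathrm{Pa}^*(b)$ for all $b$. The graph of $\nu$ is not assumed to be acyclic.*

*(ii) If $\lambda>0$ and $\lambda|G^*|<\gamma^2/2$, then $G^*$ is the unique maximizer of (3). The maximum is over all DAGs in case (a), and over all directed graphs in case (b).*

*Proof.* We first prove three lemmas. In each of them, $\mu$ is an arbitrary population, $A$ is ancestral for $G(\mu)$, $b\in A$, and $C\subseteq(A\setminus\{b\})\times[L]$.

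**Lemma 1.** *If $b$ has no child in $A$ and $\mathrm{Pa}_\mu(b)\subseteq C$, then $\Phi_q(p_\mu)=0$ for every $C$-balanced probe at $b$ with $M\subseteq A$.*

*Proof of Lemma 1.* Extend a pattern in (2) arbitrarily to the items of $A$, and apply (1) on $A$. The entries $(s,b)$ and $(s',b)$ matter only as the outcomes in $\theta_b(\cdot\mid W_s)$ and $\theta_b(\cdot\mid W_{s'})$. Balance gives $\theta_b(W_s)=\theta_b(W_{s'})$, so swapping these two entries preserves the probability. Summing over extensions gives $P_u[B^+B^\omega]=P_u[B^-B^\omega]$ for both signs $\omega$. ∎

Let $D$ consist of $b$ and its children in $A$. Let $\Gamma\subseteq A$ consist of $D$ and all parents of members of $D$. For a block on $M\supseteq\Gamma$, define

$$
h_u(B)=\prod_{t=L+1}^{K}\prod_{c\in D}\theta_c\big(B_{t,c}\mid W_t(B)\big),\qquad R_u=\frac{h_u(B^+)}{h_u(B^-)}.
$$

**Lemma 2.** *Suppose that $\Gamma\subseteq M\subseteq A$, and that $b$ is not a parent of any item of $A$ at a lag greater than $\ell$. Then*

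$$
\Phi_q(p_\mu)=\mathbb E_\mu\Big[P_u[B^+B^-]\,\big(R_u+R_u^{-1}-2\big)\Big]\ \ge\ \mathbb E_\mu\Big[P_u[B^+B^-]\,(\log R_u)^2\Big]. \tag{4}
$$

*Proof of Lemma 2.* The four patterns $B^\omega B^{\omega'}$ differ only in item $b$, at the times $s,s',K+s,K+s'$. Extend them to $A$ in the same way and apply (1). The factors for items of $D$ at times $L+1,\dots,K$ and $K+L+1,\dots,2K$ multiply to $h_u(B^\omega)h_u(B^{\omega'})$. No other factor depends on the signs:

- The factor $\pi$ involves only times up to $L$.
- An item of $A\setminus D$ is neither $b$ nor a child of $b$.
- At times $K+1,\dots,K+L$ no outcome varies, and each earlier varying entry lies at a lag of at least $K+1-s'=\ell+1$.

Summing over extensions gives $P_u[B^\omega B^{\omega'}]=Z_u\,h_u(B^\omega)h_u(B^{\omega'})$, where $Z_u>0$ does not depend on the signs. Hence

$$
\Phi_q(P_u)=Z_u\big(h_u(B^+)-h_u(B^-)\big)^2,
$$

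which gives the equality in (4). The inequality follows from $e^z+e^{-z}-2\ge z^2$. ∎

**Lemma 3.** *Suppose that $b$ has a child in $A$, or that $\mathrm{Pa}_\mu(b)\not\subseteq C$. Then some $C$-balanced probe at $b$ with $M=\Gamma\cup I(C)$ has $\Phi_q(p_\mu)>0$.*

*Suppose further that every lagged edge has strength at least $\kappa$, and that almost every user gives probability at least $\rho$ to every pattern of length $2K$ on $M$. Then the probe can be chosen with $\Phi_q(p_\mu)\ge4\rho\kappa$.*

*Proof of Lemma 3.* We use $|\operatorname{logit}a-\operatorname{logit}a'|\ge4|a-a'|$. All windows below are restricted to $M$, which contains the relevant parents. There are two cases.

• *The item $b$ has no child in $A$.* Choose $(i,k)\in\mathrm{Pa}_\mu(b)\setminus C$, and windows $x,x'$ that attain its strength. Take $\ell=0$. Place $x$ at times $1,\dots,L$ and $x'$ at times $L+2,\dots,2L+1$, and fill the other two baskets arbitrarily. This probe is $C$-balanced, and

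$$
\log R_u=\operatorname{logit}\theta_b(x)-\operatorname{logit}\theta_b(x').
$$

Both claims follow from (4).

• *The item $b$ has a child in $A$.* Let $\ell\ge1$ be the largest lag at which $b$ is a parent of an item of $A$. Let $c$ be such an item, possibly $b$ itself. Choose windows $x^0,x^1$ that attain the strength of this lagged edge, with entry $(b,\ell)$ equal to $0$ and $1$, respectively.

Place $x^0$ at times $L+2,\dots,2L+1$, and choose $B_{L+1}$ arbitrarily. Define $B_t=B_{t+s'-s}$ successively for $t=L,L-1,\dots,1$. This makes the probe $C$-balanced, whatever its last basket is. Complete the block in two ways that differ only in the value $y\in\{0,1\}$ of $B_{K,c}$. Call the two resulting ratios $R_u^{(y)}$.

The window at time $K$ is $x^0$ in $B^+$ and $x^1$ in $B^-$. Only the factor for item $c$ at time $K$ depends on $y$. Therefore

$$
\log R_u^{(1)}-\log R_u^{(0)}=\operatorname{logit}\theta_c(x^0)-\operatorname{logit}\theta_c(x^1),
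$$

and so

$$
\big(\log R_u^{(0)}\big)^2+\big(\log R_u^{(1)}\big)^2\ge8\big(\theta_c(x^0)-\theta_c(x^1)\big)^2.
$$

By (4), the two statistics have a positive sum. Under the further assumptions, this sum is at least $8\rho\kappa$. One of the two probes is then as required. ∎

We now prove the theorem.

• *Part (i), case (a).* Let $A$ be a nonempty set that is ancestral for both $G^*$ and $G(\nu)$, starting with $A=V$. Choose a sink $b$ of $G^*$ restricted to $A$, and put $C=\mathrm{Pa}^*(b)$. By Lemma 1 for $\mu^*$, all $C$-balanced statistics at $b$ within $A$ vanish. By Lemma 3 for $\nu$, the item $b$ has no $G(\nu)$-child in $A$, and $\mathrm{Pa}_\nu(b)\subseteq\mathrm{Pa}^*(b)$.

Since $b$ is now a sink of both graphs on $A$, we may exchange the two populations and obtain the reverse inclusion. The set $A\setminus\{b\}$ is ancestral for both graphs, so induction finishes this case.

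• *Part (i), case (b).* Here $K=4$. Let $x,x'$ be baskets that differ only in item $i$, and take the probe $(V,b,1,B)$ with $B=(x,x',x',x')$. Let $y^0,y^1$ be $x'$ with its entry $b$ set to $0$ and $1$. Then

$$
B^+=(x,y^1,y^0,x'),\qquad B^-=(x,y^0,y^1,x').
$$

Let $Q$ be the transition matrix of the user. Factors for items outside $D$ are equal in the two blocks, so $R_u$ is the ratio of the full transition products. Whether $x'=y^0$ or $x'=y^1$, one transition cancels and leaves

$$
R_u=\frac{Q(x,y^1)\,Q(x',y^0)}{Q(x,y^0)\,Q(x',y^1)}.
$$

Thus $\log R_u=\operatorname{logit}\theta_b(x)-\operatorname{logit}\theta_b(x')$. By Lemma 2 with $A=V$, a population lacks the edge $i\to b$ exactly when these statistics vanish for all such pairs $x,x'$.

• *Part (ii).* Let $G\not\supseteq G^*$ be a candidate graph. We claim that some probe has $\Phi_q(p^*)\ne0$, while $\Phi_q(p_\nu)=0$ for every $\nu$ with $G(\nu)\subseteq G$. In case (b), this was just shown.

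In case (a), suppose there is no such probe, and delete sinks of $G$ one at a time. Let $A$ be ancestral for $G$ and $G^*$, and let $b$ be a sink of $G$ in $A$. Let $C$ contain all lags of the $G$-parents of $b$. Lemma 1 applies to every $\nu$ with $G(\nu)\subseteq G$. By our supposition, the $C$-balanced statistics at $b$ within $A$ then vanish at $p^*$ too. By Lemma 3, $b$ has no $G^*$-child in $A$, and $\mathrm{Pa}^*(b)\subseteq C$. Induction gives $G^*\subseteq G$, a contradiction.

The claim implies $\|p^*-p_\nu\|_1\ge\gamma$ whenever $G(\nu)\subseteq G$. Pinsker's inequality gives

$$
S(G^*)-S(G)=\inf_{\nu\in\mathcal F:\ G(\nu)\subseteq G}\mathrm{KL}(p^*\|p_\nu)+\lambda\big(|G|-|G^*|\big)\ge\frac{\gamma^2}{2}-\lambda|G^*|>0.
$$

If instead $G\supsetneq G^*$, the difference equals $\lambda(|G|-|G^*|)>0$. ∎

Theorem 1 determines every edge and every lag, without determining the distribution of users.

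*Remark.* The analysis in [1] allows unbounded memory but has a single mechanism. With unrestricted capacity, the likelihood term is then $-\sum_{t,b}H(X_{t,b}\mid\text{past of the }G\text{-parents of }b)$. By positivity, it is maximal exactly when $G$ contains every edge on which the mechanism depends. Exact recovery follows for small $\lambda$. This is the classical argument [3], [4], and we do not claim it as new. For heterogeneous users, the next theorem shows that a bound on the memory is unavoidable.

### D. Sharpness Analysis

**Theorem 2.** *In each of the following cases, there are two finitely supported populations with the same law of $X_{1:T}$, such that an edge $i\to b$ belongs to exactly one of their graphs.*

*(a) $L\ge1$, $n\ge3$ and $T\le4L-1$. Here both graphs are acyclic and have a common topological order.*

*(b) $T>L\ge2$ and $n>2^T+2$.*

*Proof.* Both parts use a convexity argument.

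**Lemma 4.** *Let $\emptyset\ne\Theta_0\subseteq\Theta$ be sets of mechanisms. Assume the following for each initial window $w$: if a linear combination $F(\theta)$ of the probabilities $P_\theta(X_{L+1:T}\mid w)$ is nonnegative on $\Theta$ and zero on $\Theta_0$, then it is zero on $\Theta$.*

*Then, for each $\theta^\circ\in\Theta$, there are two finitely supported populations with the same law. The first has mechanisms in $\Theta_0$. The second has mechanisms in $\Theta$ and gives positive weight to $\theta^\circ$.*

*Proof of Lemma 4.* Let $\mathcal C_0\subseteq\mathcal C$ be the convex hulls of the laws $P_{(\pi,\theta)}$, where $\pi$ is any positive law and $\theta$ lies in $\Theta_0$ or $\Theta$, respectively. Take $p$ in the relative interior of $\mathcal C_0$.

Suppose $p$ is not in the relative interior of $\mathcal C$. By the supporting hyperplane theorem, some affine function $f$ is nonnegative on $\mathcal C$, zero at $p$, and not identically zero on $\mathcal C$. By the choice of $p$, it vanishes on $\mathcal C_0$. Since laws have total mass one, we may take $f$ to be linear, so that

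$$
f(P_{(\pi,\theta)})=\sum_w\pi(w)F_w(\theta).
$$

Letting $\pi$ tend to point masses shows that each $F_w$ is nonnegative on $\Theta$ and zero on $\Theta_0$. The hypothesis then makes $f$ zero on $\mathcal C$, a contradiction.

So $p$ is in the relative interior of $\mathcal C$. For any positive $\pi$, we can therefore write $p=\epsilon P_{(\pi,\theta^\circ)}+(1-\epsilon)p'$ with $\epsilon>0$ and $p'\in\mathcal C$. ∎

**Part (a).** It suffices to take $T=4L-1$ and three items $a,i,b$. Further items can be independent fair coins. Let $\Theta$ consist of the following mechanisms, with parameters $\beta,\alpha_0,\alpha_1\in(0,1)$. Words are read from the oldest entry.

- The item $a$ has probability $1/2$.
- The item $i$ has probability $\beta$ if the last $L-1$ values of $a$ read $10^{L-2}$, and $1/2$ otherwise. For $L=1$ the condition always holds.
- The item $b$ has probability $\alpha_{X_{t-1,i}}$ at time $t$ if the last $L$ values of $a$ read $10^{L-1}$, and $1/2$ otherwise.

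Let $\Theta_0$ be given by $\alpha_0=\alpha_1$. All edges respect the order $a,i,b$, and the edge $i\to b$ is absent exactly on $\Theta_0$.

Fix $w$ and $F$ as in Lemma 4. The polynomial $F$ attains its minimum $0$ wherever $\alpha_0=\alpha_1$. Hence $F=(\alpha_1-\alpha_0)^2H$ for a polynomial $H$.

In a given sequence, call $t\in\{L+1,\dots,T\}$ *active* if the condition for $i$ holds at $t$. Call an active time *full* if $t<T$ and the condition for $b$ holds at $t+1$. Let $j$ and $k$ count the active and the full times. Let $e=1$ if the condition for $b$ holds at time $L+1$, and $e=0$ otherwise. Note that $w$ determines $e$.

The probability of the sequence has $j$ factors in $\beta$ and $k+e$ factors in the $\alpha$'s. At a full time, a factor in $\alpha_1$ comes with a factor $\beta$, and a factor in $\alpha_0$ comes with a factor $1-\beta$.

Consecutive active times are at least $L-1$ apart, and at least $L$ apart if the earlier one is full. The first active time is at least $L+1+e(L-1)$. So if $j\ge1$,

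$$
L+1+(j+e-1)(L-1)+k\le4L-1.
$$

It follows that

$$
k\ge2\quad\Longrightarrow\quad j+e\le3. \tag{5}
$$

• *Suppose $e=0$.* Every monomial of $F$ has total degree at least two in the $\alpha$'s, so (5) gives $\deg_\beta F\le3$. The coefficients of $\beta^0$ and $\beta^1$ in $F$ have degree at most one in $\alpha_1$. They are also divisible by $(\alpha_1-\alpha_0)^2$, so they vanish. Thus $\beta^2$ divides $F$, and by symmetry so does $(1-\beta)^2$. Hence $F=0$.

• *Suppose $e=1$.* By symmetry, let $X_{L,i}=0$. By (5), degree at least two in $\alpha_1$ requires $j=k=2$, with item $i$ present at both active times. So $H$ is the coefficient of $\alpha_1^2$ in $F$, and it has the form $\beta^2H_0(\alpha_0)$. At $\beta=1$, the polynomial $F$ has degree at most one in $\alpha_0$ and equals $(\alpha_1-\alpha_0)^2H_0(\alpha_0)$. Hence $H_0=0$ and $F=0$.

Lemma 4 with $\theta^\circ\notin\Theta_0$ proves (a).

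**Part (b).** A user with memory two is also a user with memory $L$, so take $L=2$. Write $V=\{i,b\}\cup J$, where $|J|>2^T$. Write a window as $(x,y)$, with $y$ the later basket. Let $\bar y$ be $y$ with its entry $i$ flipped.

In $\Theta$, we set $\theta_i=1/2$ and $\theta_b(x,y)=g(y)$. The function $g$ and the mechanisms of the items of $J$ are arbitrary. Let $\Theta_0$ be given by $g(y)=g(\bar y)$ for all $y$. Fix an initial window $(x_1,x_2)$, and suppose that $F$ as in Lemma 4 is a nonzero polynomial. By continuity, its nonnegativity and its vanishing extend to probabilities in $[0,1]$. We derive a contradiction in three steps.

• *Restriction.* Expand $F$ in the variables $g(y)-\tfrac12$ and $\theta_a(x,y)-y_a$, for $a\in J$. Choose a monomial with nonzero coefficient. It occurs in the probability of some sequence, so it involves only baskets and windows of that sequence. Since $|J|>2^T$, two items $j,j'\in J$ agree throughout the sequence.

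Call a basket *live* if its entries $j,j'$ agree, and *dead* otherwise. Call a window live if both its baskets are live. The initial window is live. Set $g(y)=\tfrac12$ at dead baskets. At windows that are not live, set $\theta_a(x,y)=y_a$ for all $a\in J$. The chosen monomial survives, so $F$ remains nonzero. After the first dead basket, the items of $J$ are frozen and $b$ is a fair coin.

• *Change of variables.* Replace $F$ by the average of $F$ and the polynomial obtained by exchanging $\theta_j$ and $\theta_{j'}$ at all live windows. This average is nonnegative and nonzero. It vanishes when $g(y)=g(\bar y)$ for all live $y$.

At a live window, let $\sigma=\theta_j\theta_{j'}+(1-\theta_j)(1-\theta_{j'})$ be the probability that the next basket is live. Let $\eta$ collect, over all live windows, the ratios $\theta_j\theta_{j'}/\sigma$ and the values $\theta_a$ for $a\in J\setminus\{j,j'\}$. Write $g(y\mid x)=g(x)$ if $y_b=1$, and $g(y\mid x)=1-g(x)$ otherwise. Put

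$$
z(x,y)=g(y\mid x)\,\sigma(x,y).
$$

A sequence has at most one first dead basket, and averaging gives each of the two dead outcomes of $(j,j')$ the factor $(1-\sigma)/2$. Suppose the first dead basket is $x_t$. Then the averaged probability of the sequence, multiplied by $g(x_2\mid x_1)$, equals

$$
c(\eta)\,\Big[\prod_{r=2}^{t-2}z(x_{r-1},x_r)\Big]\,\big[g(x_{t-1}\mid x_{t-2})-z(x_{t-2},x_{t-1})\big]\,g(x_t\mid x_{t-1}), \tag{6}
$$

where $c$ is a polynomial that depends on the sequence. If there is no dead basket, the corresponding expression is $c(\eta)\,g(x_T\mid x_{T-1})\prod_{r=2}^{T-1}z(x_{r-1},x_r)$. Therefore $g(x_2\mid x_1)F=H(g,z,\eta)$, where $H$ is a polynomial of degree at most two in $g$.

• *Vanishing.* The map $(\theta_j,\theta_{j'})\mapsto(\theta_j\theta_{j'},\sigma)$ has nonzero Jacobian when $\theta_j\ne\theta_{j'}$. Hence the attainable values of $(g,z,\eta)$ contain an open box around a point with $g\equiv\frac12$. Fix $(z,\eta)$ in this box. As a function of $g$, the polynomial $H$ has a local minimum $0$ at $g\equiv\frac12$. So it is a positive semidefinite quadratic form in $g-\frac12$.

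This form vanishes on the sum of the coordinate vectors of $y$ and $\bar y$, so that sum lies in its kernel. Consequently, $g(y)^2$ and $g(\bar y)^2$ have equal coefficients. This holds throughout the box, and thus as an identity of polynomials in $(z,\eta)$.

In (6), the term $g(y)^2$ occurs only when $x_{t-2}=x_{t-1}=y$. Every $z$-monomial in its coefficient is therefore the edge multiset of a walk from $x_1$ to $y$. Such a multiset determines the endpoint of the walk, by comparison of in-degrees and out-degrees. So the coefficients of $g(y)^2$ and $g(\bar y)^2$ share no monomial, and both are zero.

A positive semidefinite form with zero diagonal is zero. Thus $H=0$ and $F=0$, a contradiction. Lemma 4 now proves (b). ∎

The two graphs in (a) have different skeletons, so even the Markov equivalence class is not identified at length $4L-1$. By (b), general graphs with $L\ge2$ require a length of at least $\log_2(n-2)$.

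### E. Sample Complexity Analysis

Fix $d\ge1$ and $\varepsilon,\kappa\in(0,\frac14]$. Let $\mathcal P$ be the class of populations with the following properties.

- The graph is acyclic, and every item has at most $d$ neighbors.
- Every lagged edge has strength at least $\kappa$.
- Almost surely, each $\theta_b$ takes values in $[\varepsilon,1-\varepsilon]$.
- Almost surely, for every $M\subseteq V$, each initial pattern on $M$ has $\pi$-probability at least $\varepsilon^{L|M|}$.

We observe one sequence from each of $N$ independent users.

**Theorem 3.** *Let $T\ge4L+4$, $n\ge3$, $\delta\in(0,1)$ and $\tau=2\kappa\varepsilon^{2Km}$, where $m=d^2+d+1$.*

*(i) For every population in $\mathcal P$, Algorithm 1 recovers all lagged parents with probability at least $1-\delta$, provided that*

$$
N\ge\frac{2}{\tau^2}\log\frac{2(L+1)2^{Km}n^m}{\delta}.
$$

*(ii) Any estimator that recovers the graph with probability at least $1/2$ for every population in $\mathcal P$ needs*

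$$
N\ge\frac{\log((n-1)/4)}{(T-L)^2\kappa^2}.
$$

*Proof.* (i) There are at most $(L+1)2^{Km}n^m$ probes with $|M|\le m$. By Hoeffding's inequality, each satisfies $|\widehat\Phi_q-\Phi_q|\ge\tau$ with probability at most $2e^{-N\tau^2/2}$. So with probability at least $1-\delta$, all errors are less than $\tau$. Work on this event.

Suppose the current set $A$ is ancestral. The degree bound gives $|\Gamma|\le1+d+d(d-1)$, and hence $|\Gamma\cup I(C)|\le m$. Every pattern of length $2K$ on at most $m$ items has $P_u$-probability at least $\rho=\varepsilon^{2Km}$.

If $b$ is a sink in $A$ and $\mathrm{Pa}^*(b)\subseteq C$, then $(b,C)$ is accepted by Lemma 1. Otherwise Lemma 3 supplies a tested probe with $\Phi_q\ge4\rho\kappa=2\tau$, and the pair is rejected. A sink exists by acyclicity. So step 3 selects a sink together with its exact lagged parents, and the remaining set is again ancestral.

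(ii) Fix an item $b$. For each $i\ne b$, define a population $\mu_i$ as follows. The initial law is uniform, and all items other than $b$ are fair coins. Each user draws a fair sign $\xi$ and has

$$
\theta_b(W_t)=\tfrac12+\tfrac12\,\xi\sqrt\kappa\,(2X_{t-1,i}-1).
$$

Then $\mu_i\in\mathcal P$, and its only edge is $i\to b$.

Let $p_0$ be the uniform law on sequences, and put $r=T-L$. The density of $p_{\mu_i}$ with respect to $p_0$ is

$$
f_i=\mathbb E_\xi\prod_{t=L+1}^T\big(1+\xi\sqrt\kappa\,\zeta_t\big),\qquad\zeta_t=(2X_{t-1,i}-1)(2X_{t,b}-1).
$$

Under $p_0$, the $\zeta_t$ are independent fair signs. With $\xi'$ an independent copy of $\xi$, Jensen's inequality gives

$$
\mathrm{KL}(p_{\mu_i}\|p_0)\le\log\mathbb E_{p_0}f_i^2=\log\mathbb E(1+\kappa\xi\xi')^r\le\log\cosh(r\kappa)\le\frac{r^2\kappa^2}{2}.
$$

For uniformly random $i$, the mutual information between $i$ and the data is therefore at most $Nr^2\kappa^2/2$. By Fano's inequality, success with probability $1/2$ requires

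$$
\tfrac12\log(n-1)\le\tfrac12Nr^2\kappa^2+\log2.
$$

This is the stated bound. ∎

For fixed $d,L,T,\varepsilon$, the optimal number of users is thus $\Theta(\kappa^{-2}\log n)$.

## IV. Related Work

**Relation with sequential recommendation.** Wang et al. [1] adapt the score argument of Brouillard et al. [2], and the last step of Theorem 1(ii) follows the same pattern. Exact recovery from time order, in the absence of hidden confounding, belongs to the theory of Granger causality [3], [4]. Recent guarantees for event sequences assume causal sufficiency and a form of faithfulness [5]. Logarithmic sample bounds are known for influence graphs of bounded degree with linear hidden dynamics [6]. In our setting, the user is a hidden common cause of every item at every time.

**Relation with causal inference.** Mazaheri et al. [7] treat static data with a known finite number of latent classes. They identify the Markov equivalence class for generic parameters, when the graph is large enough relative to its degree. Finite mixtures of Markov processes can be identified in full from a few periods under rank conditions [8], [9]. Guo et al. [10] identify the exact DAG from exchangeable data when the mechanisms of different variables are drawn independently. Theorem 1 uses time order and aims only at the graph. In return, it needs no bound on the number of types, and no genericity, rank or independence condition.

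**Relation with panel data and grouped samples.** Comparing sequences with swapped outcomes is a standard way to remove individual effects. It appears in Chamberlain [11] and in Honoré and Kyriazidou [12], [13], and the last of these treats binary vector autoregressions in a logit model. The paths in case (b) of Theorem 1 are of this kind. The underlying symmetry is related to the partial exchangeability of Diaconis and Freedman [14]. Using repeated draws to estimate a square is also an established idea, in mixture models [15] and in conditional independence testing [16]. Bonhomme et al. [17] show that feedback can obstruct identification in binary panels. To our knowledge, the new elements here are the sink test based on the largest lag, the resulting identification under unrestricted heterogeneity, and the bounds of Theorems 2 and 3.

## V. Conclusion, Limitation and Future Work

**Conclusion.** An acyclic item graph can be identified exactly from short sequences, however much users differ and without faithfulness. For three or more items, the shortest sufficient length lies between $4L$ and $4L+4$. Cycles can be allowed at a length independent of the number of items precisely when the memory is one. For bounded degree, order $\kappa^{-2}\log n$ users are necessary and sufficient.

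**Limitation and Future Work.** The exact length within the interval above remains open. Theorem 3 is optimal in $n$ and $\kappa$, but its constant grows exponentially in $Ld^2$, and we make no empirical claim for Algorithm 1. Each user's mechanism must stay fixed over the observed baskets, and all causes other than the user must be logged. As with the theorem of [1], our score guarantee concerns a global maximizer at the item level. It would be useful to extend the method to cluster-level graphs and to graphs with small feedback components.
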